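\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short proof that the Yaglom limit of a subcritical Galton--Watson process inherits exponential tails from the offspring distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hautphenne and Massei: if the offspring generating function of a subcritical Galton--Watson process has radius of convergence larger than $1$, then so does the generating function of its Yaglom limit. The proof applies Jensen's inequality to a single generation of the process. It needs no expansion in higher derivatives, no linearization and no analytic continuation. It also gives an explicit bound, reaches the exact radius of convergence, and carries over to positive regular processes with finitely many types.
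\end{abstract}

\section{Introduction}

A population whose members have fewer than one child on average dies out. If we nevertheless find it alive after many generations, it is natural to ask how likely it is to be large. For a \emph{Galton--Watson} (GW) \emph{process} $\{Z_n\}$ this is a question about the tail of the \emph{Yaglom limit} $(g_j)_{j\geq1}$, the quasi-stationary distribution to which the law of $Z_n$ given $Z_n>0$ converges \cite{yaglom}. Write $P(z)$ for the offspring generating function and $m\in(0,1)$ for the offspring mean. Then $G(z):=\sum_{j\geq1}g_jz^j$ satisfies
\begin{equation}\label{eq:G}
G(P(z))=m\,G(z)+1-m,\qquad z\in[0,1].
\end{equation}

Hautphenne and Massei \cite{HM} compute the $g_j$ by discretizing \eqref{eq:G} on a circle of radius larger than $1$. Their method rests on \cite[Theorem~2.3]{HM}, which says that if $P(z)$ has radius of convergence $r_P>1$, then $G(z)$ has radius of convergence $r_G>1$. They prove it by bounding all the derivatives of $G(z)$ at $1$. This involves a moment criterion of Heathcote, Seneta and Vere-Jones \cite{HSV}, Fa\`a di Bruno's formula and an identity for Bell polynomials, and it is followed by an analytic continuation along the unit circle. They note that the estimates on the derivatives can be replaced by the linearization theorem of Koenigs \cite{koenigs}, \cite[Chapter~II]{CG}, that is, by the convergence of $m^{-n}(P_n(z)-1)$ near $1$, where $P_n$ is the $n$th iterate of $P$. A real-variable study of these normalized iterates to the right of $1$ appears in Hong and Yao \cite[Section~4.2]{HY}.

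In this paper we obtain the theorem from one inequality. Choose $r>1$ with $P(r)<r$, and write $P(r)=r^\alpha$, so that $0<\alpha<1$. With $p_0:=P(0)$, Jensen's inequality gives
\[
(1-p_0)\,\E\bigl(r^{Z_{n+1}}\,\big|\,Z_{n+1}>0\bigr)\leq \Bigl[\E\bigl(r^{Z_n}\,\big|\,Z_n>0\bigr)\Bigr]^{\alpha}.
\]
Since $\alpha<1$, these conditional expectations stay bounded, and hence $G(r)<\infty$.

The argument is of Foster--Lyapunov type, and the use of such arguments for conditioned Markov chains is well established. The closest work we know is that of Champagnat and Villemonais. Condition (E2) of \cite{CV1} pairs a drift inequality with a lower bound on survival, as we do; together with three further hypotheses, it yields a quasi-stationary distribution that integrates the Lyapunov function \cite[Theorem~2.1]{CV1}. Drift conditions involving a power of the Lyapunov function appear in \cite[Proposition~2.7]{CV2}. Exponential Lyapunov functions are used for continuous-time GW processes by Asselah, Ferrari, Groisman and Jonckheere \cite[Section~4]{AFGJ}. What we add is the observation that for a GW process the drift has an exact power form, which proves the theorem directly, without any of this theory.

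Section~\ref{sec:back} fixes the setting. In Section~\ref{sec:properties} we prove the theorem, compare the proof with the one by linearization, and deduce the value of $r_G$. Section~\ref{sec:multi} treats processes with several types. A routine rearrangement of power series, which the proof of the theorem does not use, is left to an appendix.

We write $\mathcal B(0,r)$ and $\mathcal D(0,r)$ for the open and the closed complex disc of radius $r$ about the origin. A power series with non-negative coefficients is regarded on $[0,\infty]$ as a non-decreasing function with values in $[0,\infty]$.

\subsection{Background}\label{sec:back}

Let $(p_j)_{j\geq0}$ be a probability distribution with generating function $P(z):=\sum_{j\geq0}p_jz^j$ and mean $m$. The associated GW process is defined by
\[
Z_0=1,\qquad Z_{n+1}=\sum_{i=1}^{Z_n}\theta_i^{(n)},
\]
where the offspring numbers $\theta_i^{(n)}$ are independent with distribution $(p_j)$. An empty sum is zero, so the state $0$ is absorbing. We assume that the process is \emph{subcritical}, by which we mean $0<m<1$; in particular $p_0<1$. This covers the setting of \cite{HM}, where $m<1$ and $0<p_0+p_1<1$.

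The following classical theorem defines the object of study. For the form given here, with no further moment assumption, see \cite{HSV} or \cite[Section~I.8]{AN}.

\begin{theorem}[Yaglom \cite{yaglom}]\label{thm:yaglom}
If $0<m<1$, then the limits
\[
g_j:=\lim_{n\to\infty}\Prob(Z_n=j\,|\,Z_n>0),\qquad j\geq1,
\]
exist and sum to $1$, and their generating function $G(z)$ satisfies \eqref{eq:G}.
\end{theorem}

Our proof that $r_G>1$ uses only the definition of the $g_j$ as limits. Equation \eqref{eq:G} enters afterwards, in Section~\ref{sec:exact}.

\section{Properties of $G(z)$}\label{sec:properties}

The coefficients of $G(z)$ are non-negative. Therefore, if $G(r)<\infty$ for one real number $r>1$, then $g_j\leq G(r)\,r^{-j}$ for all $j$, and $G(z)$ is analytic on $\mathcal B(0,r)$. In this section we find all such $r$.

\subsection{Domain of analyticity of $G(z)$}

The first assertion below is \cite[Theorem~2.3]{HM}.

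\begin{theorem}\label{thm:radius}
Let $0<m<1$. If $P(z)$ has radius of convergence $r_P>1$, then $G(z)$ has radius of convergence $r_G>1$. More precisely, there exists $r>1$ with $P(r)<r$, and for every such $r$,
\begin{equation}\label{eq:bound}
G(r)\leq K:=(1-p_0)^{-1/(1-\alpha)},\qquad\text{where }\ \alpha:=\frac{\log P(r)}{\log r}\in(0,1).
\end{equation}
\end{theorem}

\begin{proof}
Since $r_P>1$, $P(1)=1$ and $P'(1)=m<1$, we have $P(r)<r$ for all $r>1$ close to $1$. Fix any $r>1$ with $P(r)<r$. As $p_0<1$, we also have $P(r)>1$, so $P(r)=r^\alpha$ with $0<\alpha<1$.

A non-empty generation leaves descendants whenever its first member has a child, and its members reproduce independently. Thus
\begin{equation}\label{eq:onestep}
\Prob(Z_{n+1}>0\,|\,Z_n>0)\geq1-p_0,\qquad
\E\bigl(r^{Z_{n+1}}\,\big|\,Z_n\bigr)=P(r)^{Z_n}=\bigl(r^{Z_n}\bigr)^{\alpha}.
\end{equation}
Let $x_n:=\E(r^{Z_n}\,|\,Z_n>0)$. Using $\{Z_{n+1}>0\}\subseteq\{Z_n>0\}$, the two parts of \eqref{eq:onestep} in turn, and Jensen's inequality for the concave function $t\mapsto t^\alpha$, we get
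\begin{equation}\label{eq:key}
(1-p_0)\,x_{n+1}
\leq\E\bigl(r^{Z_{n+1}}1_{\{Z_{n+1}>0\}}\,\big|\,Z_n>0\bigr)
\leq\E\bigl((r^{Z_n})^{\alpha}\,\big|\,Z_n>0\bigr)
\leq x_n^{\alpha}.
\end{equation}
Equivalently, $x_{n+1}/K\leq(x_n/K)^\alpha$. Since $x_0=r$, it follows that $x_n\leq K(r/K)^{\alpha^n}$, which tends to $K$. By Fatou's lemma, $G(r)=\sum_{j\geq1}g_jr^j\leq\liminf_{n}x_n\leq K$.
\end{proof}

\begin{remark}
In terms of the iterates of $P$,
\[
x_n=1+\frac{P_n(r)-1}{1-P_n(0)}.
\]
The proof by linearization, reduced to the real line, treats the numerator and the denominator separately and shows that each has exact order $m^n$. For this one needs the geometric convergence of both orbits to $1$, a second-order estimate of $P(z)$ at $1$, and the convergence of the resulting infinite products to finite, non-zero limits. Inequality \eqref{eq:key} makes all three steps unnecessary. It determines neither rate, and it involves the offspring distribution only through the two numbers $P(0)$ and $P(r)$. The crude factor $1-p_0$ is good enough because the exponent $\alpha<1$ absorbs any constant.
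\end{remark}

\begin{remark}
A subcritical GW process also has quasi-stationary distributions with infinite mean, for instance those with generating functions $1-(1-G(z))^a$, $0<a<1$. If $Z_0$ is drawn from one of these, \eqref{eq:key} remains true, but $x_n=\infty$ for all $n$. The proof singles out the Yaglom limit through the initial condition $x_0<\infty$.
\end{remark}

\subsection{The radius of convergence of $G(z)$}\label{sec:exact}

For $r_P>1$, let
\[
\psi_P:=\sup\{r>1:\ P(r)<r\}\in(1,\infty].
\]
By convexity, this is the quantity so denoted in \cite{HM}: it is the fixed point of $P$ in $(1,\infty)$ if there is one, and $r_P$ otherwise. In \cite[Corollary~2.4]{HM} the inequality $r_G\geq\psi_P$ is obtained by a second analytic continuation. Here it is already part of Theorem~\ref{thm:radius}. For the reverse inequality we need \eqref{eq:G} outside $[0,1]$. This is a comparison of coefficients, which we write out in the appendix.

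\begin{proposition}\label{prop:ext}
Let $0<m<1$. Equation \eqref{eq:G} holds in $[0,\infty]$ for every real $z\geq0$. It also holds, with absolutely convergent series, for every complex $z$ such that $G(|z|)<\infty$.
\end{proposition}

\begin{corollary}\label{cor:radius}
Let $0<m<1$ and $r_P>1$. Then:
\begin{itemize}
\item[$(i)$] for $r>1$, $G(r)<\infty$ if and only if $P(r)<r$; in particular, $r_G=\psi_P$;
\item[$(ii)$] Equation \eqref{eq:G} holds on $\mathcal B(0,r_G)$, and also on $\mathcal D(0,r_G)$ if $G(r_G)<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $r>1$. If $P(r)<r$, then $G(r)<\infty$ by Theorem~\ref{thm:radius}. Conversely, suppose that $G(r)<\infty$. Since $G(r)>1$, Proposition~\ref{prop:ext} gives $G(P(r))=m\,G(r)+1-m<G(r)$. As $G$ is non-decreasing, $P(r)<r$. This proves $(i)$, and $(ii)$ is the second part of Proposition~\ref{prop:ext}.
\end{proof}

In particular, when $\psi_P$ is a finite fixed point of $P$, the series $G(z)$ diverges at $z=r_G$. The role of the second fixed point in the tail of the conditional limit is also known in continuous time; see Sagitov \cite[Section~7]{sagitov}.

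\begin{example}
The linear fractional benchmark of \cite{HM} has $P(z)=0.6+0.28z/(1-0.3z)$ and $G(z)=z/(2-z)$, so that $r_G=\psi_P=2$. For $r=3/2$ we find $P(r)=15/11$, $\alpha\approx0.765$ and $K\approx49$, whereas $G(r)=3$. So the constant in \eqref{eq:bound} is not optimal, although the range of $r$ is.
\end{example}

\begin{remark}
We have shown that $g_j=\mathcal O(r^{-j})$ for every $r\in(1,\psi_P)$. The endpoint bound $\mathcal O(\psi_P^{-j})$ mentioned in \cite[Remark~2.5]{HM} can fail. Take $P(z)=(3+z^2)/4$, for which $m=1/2$ and $\psi_P=3$, and let $h(r):=(3-r)(G(r)-1)>0$ on $(1,3)$. By Proposition~\ref{prop:ext}, $h(P(r))=\frac{3+r}{8}h(r)\leq\frac34h(r)$. Since $P$ maps $(1,3)$ onto itself, this forces $\sup h=\infty$. A bound $g_j\leq C\,3^{-j}$ would give $h\leq3C$.
\end{remark}

\section{Multitype processes}\label{sec:multi}

The algorithm of \cite{HM} has a multitype version, which integrates the generating function of the Yaglom limit over a product of circles of radii larger than $1$. The proof of Theorem~\ref{thm:radius} applies to this setting as well.

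Consider a GW process $\vc Z_n=(Z_{n,1},\dots,Z_{n,d})$ with $d<\infty$ types, started from one individual. Let $P_i(\vc z)$ be the offspring generating function of a parent of type $i$, let $\vc 1:=(1,\dots,1)$, and write $\vc z^{\vc k}:=\prod_iz_i^{k_i}$. The mean progeny matrix $M$ has entries $M_{ij}:=\frac{\partial P_i}{\partial z_j}(\vc 1)$. Suppose that $M$ is finite and \emph{positive regular} (some power of $M$ has only positive entries), with Perron--Frobenius eigenvalue $\rho<1$. Then the limits
\[
g_{\vc k}:=\lim_{n\to\infty}\Prob(\vc Z_n=\vc k\,|\,\vc Z_n\neq\vc 0),\qquad\vc k\neq\vc 0,
\]
exist and form a probability distribution \cite{JS}, \cite[Section~V.4]{AN}. Let $G(\vc z):=\sum_{\vc k\neq\vc 0}g_{\vc k}\vc z^{\vc k}$.

\begin{theorem}\label{thm:multi}
Let $M$ be positive regular with $\rho<1$, and suppose that, for some $s>1$, $P_i(s\vc 1)<\infty$ for all $i$. Then there exists $\vc r\in(1,\infty)^d$ with $P_i(\vc r)<r_i$ for all $i$, and for every such $\vc r$,
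\[
G(\vc r)\leq c^{-1/(1-\alpha)},\qquad\text{where }\ c:=\min_i\,(1-P_i(\vc 0))>0,\quad\alpha:=\max_i\frac{\log P_i(\vc r)}{\log r_i}\in(0,1).
\]
In particular, $G(\vc z)$ is holomorphic on $\mathcal B(0,r_1)\times\dots\times\mathcal B(0,r_d)$.
\end{theorem}

\begin{proof}
Let $\vc u$ be a positive vector with $M\vc u=\rho\vc u$. Then $P_i(\vc 1+\varepsilon\vc u)=1+\varepsilon\rho u_i+o(\varepsilon)$, so $\vc r=\vc 1+\varepsilon\vc u$ has the required property for small $\varepsilon>0$.

Now fix any $\vc r$ with that property. No row of $M$ vanishes, so $c>0$ and $P_i(\vc r)>1$ for all $i$; hence $0<\alpha<1$. In place of \eqref{eq:onestep} we have
\[
\Prob(\vc Z_{n+1}\neq\vc 0\,|\,\vc Z_n\neq\vc 0)\geq c,\qquad
\E\bigl(\vc r^{\vc Z_{n+1}}\,\big|\,\vc Z_n\bigr)=\prod_{i=1}^dP_i(\vc r)^{Z_{n,i}}\leq\bigl(\vc r^{\vc Z_n}\bigr)^\alpha.
\]
As in \eqref{eq:key}, the numbers $x_n:=\E(\vc r^{\vc Z_n}\,|\,\vc Z_n\neq\vc 0)$ satisfy $c\,x_{n+1}\leq x_n^\alpha$, and $x_0<\infty$. Hence $\limsup_nx_n\leq c^{-1/(1-\alpha)}$, and Fatou's lemma gives the bound.
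\end{proof}

\section{Conclusions}

For a subcritical GW process with $r_P>1$, we derived the analyticity of $G(z)$ beyond the unit disc from the recursion $(1-p_0)\,x_{n+1}\leq x_n^\alpha$ for the conditional exponential moments. This recursion bounds $G(r)$ explicitly at every $r>1$ where it is finite. Under the same assumption of a finite exponential moment, it also gives a polydisc of analyticity for subcritical positive regular processes with finitely many types; we do not claim that these polydiscs exhaust the domain of convergence.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Expand $P(z)^j=\sum_{k\geq0}q_{jk}z^k$, where $q_{jk}\geq0$, and let $c_k:=\sum_{j\geq1}g_jq_{jk}$. For real $z\geq0$ all terms are non-negative, so
\begin{equation}\label{eq:double}
G(P(z))=\sum_{j\geq1}\sum_{k\geq0}g_jq_{jk}z^k=\sum_{k\geq0}c_kz^k
\end{equation}
in $[0,\infty]$. On $[0,1]$ this power series equals $m\,G(z)+1-m$ by \eqref{eq:G}. Hence $c_0=1-m$ and $c_k=m\,g_k$ for $k\geq1$, and \eqref{eq:double} gives the first claim.

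Now let $z$ be complex with $G(|z|)<\infty$. By the first claim, $G(P(|z|))<\infty$. Thus $P(|z|)<\infty$, and the double series in \eqref{eq:double} converges absolutely at $z$. The same rearrangement is then valid, which proves the second claim.
\end{proof}

\end{document}
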